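# Lower Bounds and Faster Grids for the Calculation of the Chebyshev Center of a Polytope

Claude

*Autonomous unpublished manuscript*

The Chebyshev center of a polytope $A\subset\mathbb R^n$, $n\ge3$, can be approximated by a linear program in which the Euclidean ball is replaced by a nearby polytope with $N$ facets. We fix $A$, rotate it at random, and prove lower bounds for the error that hold with probability bounded away from zero.

For almost every $A$, the points of contact with the circumscribed sphere are the vertices of a simplex with the center in its relative interior. If there are between $3$ and $n$ of them, no choice of the facets or of an optimal solution improves the order $N^{-1/(n-1)}$. If there are $n+1$, the best order is $N^{-2/(n-1)}$. On quasi-uniform grids, Balashov's sufficient condition for second order convergence of the solution set is also necessary, for every polytope. For a centrally symmetric contact set of dimension $d$, we construct anisotropic grids with error $O(N^{-2/(2n-d-1)})$ for almost every rotation, and show that this order is optimal among symmetric grids.

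*Keywords:* Chebyshev center, linear programming, supporting function, polyhedral approximation, lower bound.

*2010 Mathematics Subject Classification:* Primary: 52A27, 90C05; secondary: 52A20, 90C34.

## 1. Introduction and main notations

Throughout, $n\ge3$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $\mathbb R^n$, $B_r(a)$ for a closed ball, $P_E$ for the orthogonal projection onto a subspace $E$, and $h$ for the Hausdorff distance. The center and the radius of the smallest ball containing a convex compact set $A$ are $C(A)$ and $R(A)$.

A polytope $M=\{x\mid (p_i,x)\le1,\ i=1,\dots,N\}$ has the Minkowski functional $n_M(x)=\max_i(p_i,x)$. Put
$$R_M(A)=\min_x\max_{a\in A}n_M(a-x),$$
and let $C_M(A)$ be the set of minimizers. If $f$ is the supporting function of $A$, these are the value and the solutions of the linear program
$$R\to\min,\qquad R+(p_i,x)\ge f(p_i),\quad i=1,\dots,N. \tag{1}$$

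Balashov [1] proposed (1), with a grid of unit vectors $p_i$, as an approximation of $C(A)$. His estimates involve the *contact set*
$$D_A=A\cap\partial B_{R(A)}(C(A)).$$
For polytopes whose facet normals are in the grid, they give the order $N^{-1/(n-1)}$ in general. They give $N^{-2/(n-1)}$ under the condition
$$C(A)\in\operatorname{int}\operatorname{co}D_A. \tag{2}$$
Two planar examples in [1, Remark 3.4, Example 3.5] show that without (2) the outcome depends on the position of the grid: the answer may be exact, or the solution set may be as wide as the step.

The method is extended to other covering bodies in [2]. Still [10] obtained upper estimates of first and second order for discretizations of general semi-infinite programs. Sharp orders are known for the approximation of the sets themselves [3, 5], but the center may be found more accurately than the ball is approximated. By the theorem of Garkavi and Klee [6, 8], for a symmetric polytope $M$ some set has no $M$-center in its convex hull. That set depends on $M$, and the theorem gives no rate.

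We ask whether a better grid, a reweighting of the constraints, or a better choice among the solutions of (1) can improve these orders for one fixed polytope of unknown orientation.

From now on $A$ is a polytope with $C(A)=0$ and $R(A)=1$. Then $D_A$ is a set of vertices of $A$ and $0\in\operatorname{co}D_A$. Let $U$ be a random orthogonal matrix with the Haar distribution, and let $\mathbf P$ and $\mathbf E$ denote probability and expectation. The errors of the best and of the worst solution are
$$e_-(U)=\min_{x\in C_M(UA)}\|x\|,\qquad e_+(U)=\max_{x\in C_M(UA)}\|x\|=h(C_M(UA),C(UA)).$$

We call $A$ *of type $k$* if $D_A$ consists of $k$ affinely independent points and $0$ is in the relative interior of $\operatorname{co}D_A$. The convex hull of almost every finite tuple of points has, after normalization, one of the types $2,\dots,n+1$. Indeed, its circumscribed sphere is the smallest sphere through the vertices of such a simplex, and a further point lies on that sphere only on a null set. Each type persists under small perturbations of the points.

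Our results are as follows. All lower bounds assume that $M$ is close enough to the ball, and they hold with probability at least $c(A)>0$. Hence they also bound the mean error and the error for the worst rotation.

- For the types $3\le k\le n$ the best order of $e_-$ is $N^{-1/(n-1)}$, and for the type $n+1$ it is $N^{-2/(n-1)}$ (Theorem 3.2). Here $M$ need not be symmetric or circumscribed about the ball. For the type $2$, fine symmetric grids give $e_-=0$ (Proposition 2.3).
- On quasi-uniform grids, $e_+$ has first order for every polytope that violates (2) (Theorem 3.3). The constant here also depends on the quasi-uniformity constant.
- If $D_A=-D_A$ spans a subspace of dimension $d$, the best order of $e_+$ on symmetric grids is $N^{-2/(2n-d-1)}$ (Theorems 4.1 and 4.2). For $1<d<n$ this lies strictly between the two orders of [1].

These bounds concern problem (1), not all algorithms that use the values $f(p_i)$. For contact sets that are neither of type $k$ nor symmetric, our only lower bound is Theorem 3.3.

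Unless stated otherwise, $c>0$ and the constants in $O(\cdot)$ depend only on $n$ and $A$. Standard facts about convex bodies can be found in [9].

## 2. Approximation on a grid

**Definition 2.1.** A *grid* is a finite set $\mathbb G=\{p_i\}_{i=1}^N$ of unit vectors. Its *radius* $\theta$ is the largest angle between a unit vector and the nearest vector of $\mathbb G$. The grid is *$K$-quasi-uniform* if $N\le K\theta^{1-n}$.

For $\theta<\pi/2$, the polytope $M$ of a grid satisfies $B_1(0)\subset M\subset B_{1/\cos\theta}(0)$. For fine grids, the radius and the least step in the sense of [1, Definition 2.1] agree up to a factor $2$. Symmetric grids with $\theta=O(N^{-1/(n-1)})$ exist for all large $N$.

More generally, we consider polytopes $M$ with
$$B_1(0)\subset M\subset B_{1+\eta}(0). \tag{3}$$
The next proposition is a version of [1, Theorems 3.2 and 3.3] that needs no assumption on the facet normals of $A$.

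**Proposition 2.2.** *Let (3) hold, $\gamma=2\eta+\eta^2$, and $x\in C_M(A)$. Then $R_M(A)\ge(1+\eta)^{-1}$ and $\|x\|\le\sqrt\gamma$. If $E$ is a subspace and $E\cap B_\delta(0)\subset\operatorname{co}D_A$, then*
$$\|P_Ex\|\le\frac{\gamma}{2\delta}. \tag{4}$$
*For all sufficiently small $\eta$ and all $U$, the sets $UA$ and $U\operatorname{co}D_A$ have the same $R_M$ and the same $C_M$.*

*Proof.* We have $R_M(A)\le1$ and $A\subset B_{(1+\eta)R_M(A)}(x)$. This gives the lower bound for $R_M(A)$, and also
$$\|x\|^2-2(s,x)\le\gamma\qquad\forall s\in D_A.$$
Some $s\in D_A$ has $(s,x)\le0$. Under the additional assumption, some $s$ has $(s,x)\le-\delta\|P_Ex\|$. Both estimates for $x$ follow.

The vertices of $A$ outside $D_A$ have norms at most some $r<1$. Suppose $r+\sqrt\gamma<(1+\eta)^{-1}$. By the first part, every smallest homothet of $M$ covering $U\operatorname{co}D_A$ then covers $UA$. $\square$

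On a grid $\gamma=\tan^2\theta$. Thus, for every $U$,
$$e_+\le\tan\theta,\qquad\text{and}\quad e_+=O(\theta^2)\ \text{ under (2)}. \tag{5}$$
Below, $\eta$ is always small enough for the last assertion of Proposition 2.2.

**Proposition 2.3.** *If $D_A=-D_A$ and $M=-M$, then $C_M(UA)$ is symmetric about $0$. In particular, its centroid is the exact center, $e_-=0$, and $R_M(UA)=\max_{s\in D_A}n_M(Us)$.*

*Proof.* The function $x\mapsto\max_{s\in D_A}n_M(Us-x)$ is convex and even. $\square$

It is often convenient to rotate the gauge instead of the set. Put $G(y)=n_M(Uy)$. Then $U^{-1}C_M(UA)$ is the set of minimizers of $\max_{s\in D_A}G(s-x)$. For a fixed orthogonal $V$, the functions $G\circ V$ and $G$ have the same distribution. We refer to this as *invariance*.

The function $G$ is $1$-Lipschitz and is linear on each of the cones over the facets, which we call *cells*. At a fixed $y\ne0$ it is almost surely differentiable. If $q\in\partial G(y)$, then $\|q\|\le1$ and $(q,y)=G(y)\ge\|y\|/(1+\eta)$. Therefore
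$$\big\|\,q-y/\|y\|\,\big\|\le\sqrt{2\eta}. \tag{6}$$
For a unit vector $y$ put
$$\omega_y(v)=G(y+v)-G(y)-(\nabla G(y),v).$$
This is a nonnegative convex function of $v$.

**Lemma 2.4.** *Let $\|y\|=1$ and $\rho>0$. There is a random variable $W$ with $\mathbf EW\le4n^2\rho^2$ such that $\omega_y\le W$ on $B_{2\rho}(0)$. Moreover, $\|q-\nabla G(y)\|\le W/\rho$ whenever $q\in\partial G(y+v)$ and $\|v\|\le\rho$.*

*Proof.* Take orthogonal vectors $v_1,\dots,v_n$ of length $2\sqrt n\,\rho$, and put
$$W=\sum_i\big(G(y+v_i)+G(y-v_i)-2G(y)\big).$$
By invariance, $\mathbf EG(z)=m\|z\|$ for some $m\le1$. Since $\|y+v\|+\|y-v\|-2\le\|v\|^2$, we get $\mathbf EW\le4n^2\rho^2$.

We have $\omega_y(\pm v_i)\le W$, and $\operatorname{co}\{\pm v_i\}\supset B_{2\rho}(0)$. So $\omega_y\le W$ on this ball. Finally, if a convex function takes values in $[0,W]$ on a ball of radius $\rho$, its subgradients at the center have norms at most $W/\rho$. $\square$

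Cells may be very thin, so two close points need not lie in one cell. The following substitute is enough for us.

**Lemma 2.5.** *There are $c_0,\pi_0>0$, depending only on $n$, with the following property. If $M$ has $N$ facets and nonzero vectors $y,y'$ make an angle $\alpha\in(0,c_0N^{-1/(n-1)}]$, then*
$$\mathbf P\big(\|\nabla G(y)-\nabla G(y')\|<\alpha/10\big)\ge\pi_0 .$$

*Proof.* By homogeneity we may take $\|y\|=1$ and $y'=y+r\nu'$, where $\nu'\perp y$ is a unit vector and $r=\tan\alpha\le2\alpha$. By invariance the probability does not depend on $\nu'$. So we may choose $\nu'$ uniformly at random, independently of $U$.

Suppose the cell of $y$ contains no point $y+2r\nu$ with a unit vector $\nu\perp y$. By convexity it then lies within the angle $4\alpha$ of $y$, and its spherical measure is $O(\alpha^{n-1})$. Cells this small have total probability $O(N\alpha^{n-1})$, which is at most $1/4$ for small $c_0$. Thus, with probability at least $3/4$, we have $\omega_y(2r\nu)=0$ for some such $\nu$.

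Put $\delta=1/(700n^2)$ and apply Lemma 2.4 with $\rho=2\delta r$. With probability at least $3/4$ we have $W\le64n^2\delta^2r^2$. If both events occur, then
$$\omega_y(r\nu+v)\le\tfrac12\omega_y(2r\nu)+\tfrac12\omega_y(2v)\le32n^2\delta^2r^2\qquad\text{for }\|v\|\le2\delta r .$$
If in addition $\|\nu'-\nu\|\le\delta$, the subgradients of $\omega_y$ at $r\nu'$ have norms at most $32n^2\delta r<\alpha/10$. So we can take for $\pi_0$ half the normalized measure of a cap of radius $\delta$ in the unit sphere of $y^\perp$. $\square$

## 3. The distance between $C(A)$ and $C_M(A)$ from below

For the types $3\le k\le n$, a very accurate solution forces the derivatives of $G$ near three contact points to satisfy an approximate additive equation. These derivatives must then grow at a steady rate, which Lemma 2.5 forbids.

We start with the equation. The proof combines the averaging argument of Blum, Luby and Rubinfeld [4] with the dyadic argument of Hyers [7].

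**Lemma 3.1.** *Let $T,\tau>0$ and $0<\kappa<1/6$. Let $u,v,w:\mathbb R\to\mathbb R$ be measurable, with $u$ nondecreasing. Suppose that*
$$|u(\xi)+v(\zeta)+w(\xi+\zeta)|\le\tau$$
*on $[-4T,4T]^2$ outside a set of area at most $\kappa T^2$. Then for each $l=2^{1-m}T$, $m=0,1,\dots$, the inequality*
$$u(\xi+l)-u(\xi)\ge\frac{l}{2T}\big(u(T)-u(0)\big)-8\tau$$
*holds for all $\xi\in[-2T,2T]$ outside a set of measure at most $2\kappa T$.*

*Proof.* Compare the assumption at the points $(\xi,\zeta)$ and $(\xi+l,\zeta-l)$, where $(\xi,\zeta)\in[-2T,2T]\times[0,T]$. By Fubini's theorem there is a $\zeta$ such that the number $a(l)=v(\zeta)-v(\zeta-l)$ satisfies
$$|u(\xi+l)-u(\xi)-a(l)|\le2\tau \tag{7}$$
for $\xi\in[-2T,2T]$ outside a set of measure at most $2\kappa T$.

Let $l\le T$. Since $6\kappa<1$, there is $\xi\in[-T,0]$ such that (7) holds for the three pairs $(\xi,l)$, $(\xi+l,l)$ and $(\xi,2l)$. Hence $|a(2l)-2a(l)|\le6\tau$, and so
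$$a(l)+6\tau\ge\tfrac12\big(a(2l)+6\tau\big).$$
Applying (7) with $l=2T$ at a point of $[-T,0]$ and using monotonicity, we get $a(2T)+2\tau\ge u(T)-u(0)$. By induction, $a(l)+6\tau\ge\frac l{2T}(u(T)-u(0))$. Now use (7) once more. $\square$

**Theorem 3.2.** *Let $A$ be of type $k\ge3$. There are $c,\eta>0$ such that, for every polytope $M$ with $N$ facets satisfying (3),*
$$\mathbf P\big(e_-\ge cN^{-1/(n-1)}\big)\ge c\quad\text{if }k\le n,$$
$$\mathbf P\big(e_-\ge cN^{-2/(n-1)}\big)\ge c\quad\text{if }k=n+1 .$$
*By (5), quasi-uniform grids attain these orders for all rotations and all solutions.*

*Proof.* Write $D_A=\{s_1,\dots,s_k\}$ and $\sum\lambda_js_j=0$, where $\lambda_j>0$ and $\sum\lambda_j=1$. Up to a factor, this is the only linear relation between the $s_j$. Suppose that
$$\mathbf P(e_->t)\le\varepsilon,\qquad 0<t\le t_0 .$$
We shall choose $\varepsilon$, and then $t_0\le\varepsilon^2$, so that this forces $t$ to be at least a constant times the stated power of $N$. The theorem follows from this.

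The constants in $O(\cdot)$ do not depend on $\varepsilon$ or $t$. Call an event *likely* if its probability is $1-O(\varepsilon)$.

**Step 1: the normals are almost radial.** It is likely that there is a minimizer $x$ with $\|x\|\le t$. By the optimality condition, there are $q_j\in\partial G(s_j-x)$ and $\mu_j\ge0$ with
$$\sum\mu_j=1,\qquad\sum\mu_jq_j=0. \tag{8}$$
Here $\mu_j=0$ unless $G(s_j-x)$ is the maximum of the $k$ values. By affine independence,
$$\|\mu-\lambda\|=O\Big(\big\|\sum\mu_js_j\big\|\Big). \tag{9}$$
By (6) and (8), the right side is $O(\sqrt\eta+t)$. So for small $\eta$ and $t_0$ all $\mu_j$ are positive, and all $G(s_j-x)$ are equal. It is therefore likely that
$$|G(s_i)-G(s_j)|\le2t\qquad\forall i,j. \tag{10}$$

Let $y,y'$ be sufficiently close unit vectors. Since $n\ge3$ and $s_1\ne\pm s_2$, there is a unit vector $y''$ with $(y,y'')=(y',y'')=(s_1,s_2)$. By (10) and invariance, it is likely that $|G(y)-G(y')|\le4t$.

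Take $y'=(y+\sqrt t\,\nu)/\sqrt{1+t}$ with a unit vector $\nu\perp y$. Convexity gives
$$\sqrt t\,(\nabla G(y),\nu)\le G(y+\sqrt t\,\nu)-G(y)\le5t .$$
Let $\pm\nu$ run over an orthonormal basis of $y^\perp$. For each fixed unit vector $y$, it is then likely that
$$\|\nabla G(y)-G(y)y\|\le5\sqrt{nt}. \tag{11}$$

Inequality (11) puts $Uy$ within $O(\sqrt t)$ of one of the $N$ unit normals of $M$. For small $\varepsilon$ we obtain $1/2\le O(Nt^{(n-1)/2})$. This settles the case $k=n+1$.

**Step 2: the normals balance.** Let $k\le n$. Then $E=\operatorname{span}D_A\ne\mathbb R^n$, and we fix a unit vector $\nu\perp E$.

By Lemma 2.4 and Markov's inequality, it is likely that $\|q_j-\nabla G(s_j)\|\le t/\varepsilon\le\sqrt t$ for all $j$. By (10) and (11), it is likely that
$$\nabla G(s_j)=G(s_1)s_j+O(\sqrt t).$$
Then (8) and (9) give $\mu-\lambda=O(\sqrt t)$. Also $(\nabla G(s_j),\nu)=O(\sqrt t)$. Hence replacing $q_j$ by $\nabla G(s_j)$ and $\mu_j$ by $\lambda_j$ changes the $\nu$-component of the sum in (8) by $O(t/\varepsilon)$.

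We apply invariance to these estimates. For each fixed orthogonal $V$, it is likely that the vector $\beta_V=\sum\lambda_j\nabla G(Vs_j)$ satisfies
$$\|\beta_V\|=O(\sqrt t),\qquad(\beta_V,V\nu)=O(t/\varepsilon). \tag{12}$$

**Step 3: the additive equation.** Put $T=40\sqrt{nt}$ and fix $(\xi,\zeta)\in[-4T,4T]^2$. There is $b\in E$ with $\|b\|=O(T)$ such that
$$\lambda_1(b,s_1)=\xi,\quad\lambda_2(b,s_2)=\zeta,\quad\lambda_3(b,s_3)=-\xi-\zeta,\quad(b,s_j)=0\ \ (j\ge4).$$
Indeed, these values respect the only relation between the $s_j$.

Let $\Omega z=(b,z)\nu-(\nu,z)b$ and $V=e^\Omega$. Then $V$ is orthogonal, and
$$V\nu=\nu+O(\sqrt t),\qquad Vs_j=s_j+(b,s_j)\nu+O(t).$$
By (12), it is likely that $(\beta_V,\nu)=O(t/\varepsilon)$. By Lemma 2.4, it is likely that replacing each $Vs_j$ in $\beta_V$ by $s_j+(b,s_j)\nu$ changes $\beta_V$ by $O(t/\varepsilon)$.

Let $u_j(\xi)$ be $\lambda_j$ times the one-sided derivative of $G$ in the direction $\nu$ at the point $s_j+(\xi/\lambda_j)\nu$. These functions are nondecreasing. We have shown that there is $\tau=O(t/\varepsilon)$ such that, for each fixed $(\xi,\zeta)\in[-4T,4T]^2$, it is likely that
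$$\Big|u_1(\xi)+u_2(\zeta)+u_3(-\xi-\zeta)+\sum_{j\ge4}u_j(0)\Big|\le\tau. \tag{13}$$
Now apply (11) at $s_1$ and in the direction of $s_1+(T/\lambda_1)\nu$. It is likely that
$$u_1(T)-u_1(0)\ge T/2-10\sqrt{nt}=T/4. \tag{14}$$

**Step 4: comparison with Lemma 2.5.** The expected area of the set where (13) fails is $O(\varepsilon T^2)$. So, with probability $1-O(\sqrt\varepsilon)$, this area is at most $\sqrt\varepsilon\,T^2$ and (14) holds.

For small $t_0$ we can choose $l=2^{1-m}T$, $m\ge0$, with $320\tau\le l<640\tau$. On the event just described, Lemma 3.1 gives
$$u_1(\xi+l)-u_1(\xi)\ge l/8-8\tau\ge l/10$$
for all $\xi\in[-2T,2T]$ outside a set of measure $2\sqrt\varepsilon\,T$. By Fubini's theorem, there is a fixed $\xi$ for which this inequality has probability $1-O(\sqrt\varepsilon)$. Choose $\varepsilon$ so that this probability exceeds $1-\pi_0$.

The vectors $y=s_1+(\xi/\lambda_1)\nu$ and $y'=y+(l/\lambda_1)\nu$ make an angle $0<\alpha\le l/\lambda_1$. With probability greater than $1-\pi_0$,
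$$\|\nabla G(y')-\nabla G(y)\|\ge\frac{l}{10\lambda_1}\ge\frac\alpha{10}.$$
Lemma 2.5 now yields $c_0N^{-1/(n-1)}<\alpha=O(t/\varepsilon)$. $\square$

On quasi-uniform grids, the worst solution can be treated for an arbitrary contact set. The next theorem is a converse of [1, Theorem 3.3].

**Theorem 3.3.** *Suppose that the polytope $A$ violates (2), and let $K>0$. There are $c,\theta_0>0$, depending on $A$ and $K$, such that every $K$-quasi-uniform grid of radius $\theta\le\theta_0$ satisfies*
$$\mathbf P(e_+\ge c\theta)\ge c .$$

*Proof.* In this proof the constants may depend on $K$. Let $D_0$ be the vertex set of the face of $\operatorname{co}D_A$ that contains $0$ in its relative interior. Then $E=\operatorname{span}D_0\ne\mathbb R^n$. There are a unit vector $\nu\perp E$ and $\kappa>0$ such that
$$(s,\nu)\ge2\kappa\qquad\forall s\in D_A\setminus D_0 .$$

Call a unit vector $y$ *$\rho$-regular* if $G$ is linear on $B_\rho(y)$. Each facet of $M$ lies in a ball of radius $\tan\theta$, so its relative boundary has measure $O(\theta^{n-2})$. Hence, for $\rho\le\theta$, a fixed $y$ fails to be $\rho$-regular with probability
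$$O(N\theta^{n-2}\rho)=O(\rho/\theta).$$
Note also that $\|\nabla G(y)-y\|\le\theta$.

**Step 1: near ties are rare.** Let $S\subset D_0$ be a minimal affinely dependent set. Write the dependence as $\sum_S\mu_s=0$, $\sum_S\mu_ss=0$, with all $\mu_s\ne0$. We claim that, for $0<\delta<1$,
$$\mathbf P\Big(\big|\textstyle\sum_S\mu_sG(s)\big|\le\delta\theta^2\Big)=O(\delta^{1/4}). \tag{15}$$

Since $|S|\ge3$, we can split $S=\{s_0\}\cup S_1\cup S_2$ into disjoint nonempty parts. By minimality, there are affine functions $l_1,l_2$ on $E$ with $l_i=0$ on $S_i$ and $l_i(s_0)=1$. Then $\sum\mu_sl_1(s)l_2(s)=\mu_{s_0}\ne0$. As $\mu$ annihilates affine functions, some unit vector $b\in E$ has
$$a:=\sum\mu_s(b,s)^2\ne0.$$

Let $V_z$ be the rotation by the angle $z$ in the plane of $b$ and $\nu$, and put $\Psi(z)=\sum\mu_sG(V_zs)$. By invariance, the distribution of $\Psi(z)$ does not depend on $z$. Take $\rho=\delta^{1/4}\theta$. If all points of $S$ are $\rho$-regular, then on $(0,\rho)$
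$$\Psi''(z)=-\sum\mu_s(b,s)\,(\nabla G(s),V_zb)=-a+O(\theta).$$
For small $\theta$ we have $|\Psi''|\ge|a|/2$. The set of $z\in(0,\rho)$ with $|\Psi(z)|\le\delta\theta^2$ then has measure $O(\sqrt\delta\,\theta)$. Averaging over $z$ gives (15).

**Step 2: the problem for $D_0$.** Let $Z_0$ be the set of minimizers of $\max_{s\in D_0}G(s-x)$, and let $R_0$ be the minimum. At a vertex $x$ of $Z_0$, at least $n+1$ constraints of the corresponding program (1) are active.

Suppose that $\|x\|<\delta\theta$ and that all points of $D_0$ are $\delta\theta$-regular. Each active normal is then $\nabla G(s)$ for some $s\in D_0$ with $G(s-x)=R_0$. So at least $n+1\ge\dim E+2$ points of $D_0$ satisfy
$$G(s)=R_0+(\nabla G(s),x)=R_0+(s,x)+O(\delta\theta^2).$$
These points contain a minimal affinely dependent set $S$, and for it $\sum\mu_sG(s)=O(\delta\theta^2)$.

There are finitely many sets $S$. By (15), we can fix $\delta>0$ so that, with probability at least $1/2$, the set $Z_0$ contains a point $x$ with $\|x\|\ge\delta\theta$.

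**Step 3: the remaining contact points.** Write $x=x_1+x_2$ with $x_1\in E$ and $x_2\perp E$. By (4), $\|x_1\|=O(\theta^2)$. Hence $\|x_2\|\ge\delta\theta/2$ for small $\theta$.

The distribution of $Z_0$ is invariant under the orthogonal maps that fix $E$ pointwise. Cover the unit sphere of $E^\perp$ by finitely many caps of radius $\kappa$. It follows that, with probability at least $c$, the set $Z_0$ contains such a point $x$ with $\big\|x_2/\|x_2\|-\nu\big\|\le\kappa$. For $s\in D_A\setminus D_0$ and small $\theta$ we then have
$$G(s-x)^2\le\|s-x\|^2\le1-\kappa\delta\theta+O(\theta^2)<\cos^2\theta\le R_0^2 .$$
Therefore $Ux\in C_M(UA)$, and $e_+\ge\delta\theta$. $\square$

## 4. Symmetric contact sets

In this section $D_A=-D_A$, $E=\operatorname{span}D_A$ and $d=\dim E$. For $d<n$, Theorem 3.3 shows that quasi-uniform grids leave a solution at a distance of order $N^{-1/(n-1)}$. When $d>1$, other grids do better.

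The contact points themselves locate the center within $E$ to second order. So it is enough to make the cells thin in only $n-d$ directions.

**Theorem 4.1.** *For $1\le d\le n$ and all large $N$, there is a symmetric grid with at most $N$ vectors, depending only on $n$, $d$ and $N$, with the following property. Let $A$ have a symmetric contact set spanning a subspace of dimension $d$. Then*
$$e_+(U)\le\Xi(U)\,N^{-2/(2n-d-1)}\qquad\text{for }N\ge N_0(A),$$
*where $\Xi(U)$ depends on $A$, does not depend on $N$, and is finite for almost every $U$.*

*Proof.* Write $y=(y',y'')\in\mathbb R^{d-1}\times\mathbb R^{n-d+1}$. For small $\varphi>0$ choose two finite sets.

- The set $\mathcal A$ lies in the hemisphere $\{(a,\rho)\in\mathbb R^{d-1}\times\mathbb R\mid\|a\|^2+\rho^2=1,\ \rho>0\}$ and is $\varphi$-dense in it. It is invariant under $a\mapsto-a$ and has $O(\varphi^{1-d})$ points.
- The set $\mathcal W$ is a symmetric grid in $\mathbb R^{n-d+1}$ of radius at most $\varphi^2$, with $O(\varphi^{-2(n-d)})$ points.

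Put
$$\mathbb G=\{(a,\rho w)\mid(a,\rho)\in\mathcal A,\ w\in\mathcal W\}.$$
This grid is symmetric, has radius at most $2\varphi$, and has $O(\varphi^{-(2n-d-1)})$ vectors. So it suffices to prove that $e_+\le\Xi(U)\varphi^2$.

Let $x\in C_M(UA)$. By Proposition 2.3, there are $s\in D_A$ and $p=(a,\rho w)\in\mathbb G$ with $(p,Us)=R_M(UA)$. Since $n_M(Us\pm x)\le R_M(UA)$, we have $(p,x)=0$, and both points $Us\pm x$ lie in the cell of $p$.

For $y$ in this cell, $w$ maximizes $(\cdot,y'')$ over $\mathcal W$, because $\rho>0$. Thus $y''$ is within $\varphi^2\|y''\|$ of the line $\mathbb Rw$. Taking the half-sum and the half-difference of $Us\pm x$, we see that $(Us)''$ and $x''$ are within $2\varphi^2$ of this line.

Write $x=x_1+x_2$ with $x_1\in UE$ and $x_2\perp UE$. By (4), $\|x_1\|=O(\varphi^2)$. So $x_2''$ is also within $O(\varphi^2)$ of $\mathbb Rw$. Suppose $x_2\ne0$. The orthogonal vectors $Us$ and $x_2$ span a plane, which contains a unit vector $y$ with $(y'',w)=0$. Since $\|x_2\|\le1$, this vector satisfies
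$$\|y''\|=O(\varphi^2/\|x_2\|).$$

Let $m_s(U)$ be the least singular value of the map $y\mapsto y''$ on the subspace $U(\mathbb Rs\oplus E^\perp)$. This subspace has dimension $n-d+1$, so $m_s(U)>0$ for almost every $U$. We have $\|y''\|\ge m_s(U)$, and hence
$$\|x\|=O\Big(\varphi^2\big/\min_{s\in D_A}m_s(U)\Big).\qquad\square$$

**Theorem 4.2.** *Let $D_A=-D_A$ span a subspace of dimension $d$. There are $c,\theta_0>0$ such that every symmetric grid with $N$ vectors and radius at most $\theta_0$ satisfies*
$$\mathbf P\big(e_+\ge cN^{-2/(2n-d-1)}\big)\ge c .$$

*Proof.* Let $\sigma(y)$ be the angle between $y$ and the nearest grid vector, so that $n_M(y)=\|y\|\cos\sigma(y)$. Choose $s\in D_A$ such that the event
$$\sigma(Us)\le\sigma(Us')\qquad\forall s'\in D_A \tag{16}$$
has probability at least $1/|D_A|$. Let $p$ be the grid vector nearest to $Us$, and put
$$F=\{v\in p^\perp\mid p+v\in M\},\quad Q=F-F,\quad L=\operatorname{diam}F,\quad\Pi=\operatorname{span}\{p,Us\}.$$
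Let $v\in F$ be the point for which $p+v$ is parallel to $Us$.

**Step 1: a typical position.** For $\kappa\in(0,1)$ consider four conditions:

- (a) $\operatorname{vol}_{n-1}F\ge\kappa/N$;
- (b) $v+\kappa Q\subset F$;
- (c) $\|v\|\ge\kappa L$;
- (d) $\|P_\Pi Us'\|\le1-\kappa$ for all $s'\in D_A\setminus\{\pm s\}$.

Each of them fails with probability tending to $0$ as $\kappa\to0$, uniformly in the grid. To see this, note that the radial projection of $\partial M$ onto the sphere changes areas by a bounded factor.

The facets violating (a) have total area at most $\kappa$. If $z$ is the centroid of $F$, then $Q\subset n(F-z)$, so (b) holds on $z+(1-n\kappa)(F-z)$. The points violating (c) lie in a slab of width $2\kappa L$ orthogonal to a diameter of $F$, which contains at most the fraction $2(n-1)\kappa$ of $F$. Finally, given $Us$, the component of $Us'$ orthogonal to $Us$ is nonzero and uniformly directed. Since $n\ge3$, the quantity in (d) is almost surely less than $1$, and its distribution does not depend on the grid.

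Fix $\kappa$ so that the set $\mathcal U$ on which (16) and (a)–(d) hold has probability at least $1/(2|D_A|)$.

**Step 2: separating the active constraint from the others.** For $U\in\mathcal U$, let $V$ be the rotation in $\Pi$ that moves $Us$ to the midpoint of the arc from $Us$ to $p$. Put $U^*=VU$.

The map $Us\mapsto U^*s$ is injective and has Jacobian at least $2^{1-n}$. The rotation $V$ depends only on $Us$, so it carries the conditional Haar measure given $Us$ to the one given $U^*s$. Hence the matrices $U^*$ fill a set of probability at least $2^{-n}/|D_A|$. It remains to estimate $t=e_+(U^*)$ from below.

Put $\phi=\sigma(U^*s)=\frac12\arctan\|v\|$. By (c), $\phi\ge\kappa L/4$. By (d), the rotation $V$ moves each $Us'$ with $s'\ne\pm s$ through an angle at most $(1-\kappa)\phi$. Together with (16), this gives
$$\sigma(U^*s')\ge(1+\kappa)\phi\qquad\text{for }s'\ne\pm s. \tag{17}$$
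In particular, $R_M(U^*A)=\cos\phi$.

**Step 3: the size of the solution set.** Put $Q_1=(\kappa^2/16)Q$. All $x\in Q_1$ satisfy $\|x\|\le\kappa\phi/4$. We claim that
$$x\in Q_1,\quad\|P_{U^*E}\,x\|\le\kappa\phi^2/4\quad\Longrightarrow\quad x\in C_M(U^*A). \tag{18}$$

We have $U^*s=(p+\lambda v)\cos\phi$ with $\lambda\in[1/3,1/2]$. By (b) and the inclusion $0\in F$, we have $\lambda v+\lambda\kappa Q\subset F$. Thus $n_M(U^*s\pm x)\le\cos\phi$. For $s'\ne\pm s$, the assumptions of (18) and inequality (17) give
$$\|U^*s'\pm x\|\le1+\kappa\phi^2/2,\qquad\sigma(U^*s'\pm x)\ge(1+\kappa/2)\phi .$$
Since $\cos((1+\kappa/2)\phi)\le(1-\kappa\phi^2/2)\cos\phi$, we again get $n_M(U^*s'\pm x)\le\cos\phi$. This proves (18).

We use (18) twice. First, it applies to all $x\in\phi Q_1$. Hence $t\ge\phi\kappa^2L/16$, and so $L^2=O(t)$.

Second, let $Y\subset p^\perp$ be a subspace of dimension $n-d$ orthogonal to $U^*(E\cap s^\perp)$. For $x\in Q_1\cap Y$,
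$$\|P_{U^*E}\,x\|=|(x,U^*s)|\le\|x\|\sin\phi\le\kappa\phi^2/4 .$$
So (18) applies, and $Q\cap Y$ lies in a ball of radius $O(t)$.

By Brunn's theorem, the central section of the symmetric body $Q$ is the largest of its sections parallel to $Y$. Together with (a), this yields
$$\frac\kappa N\le\operatorname{vol}_{n-1}Q=O\big(t^{\,n-d}L^{d-1}\big)=O\big(t^{(2n-d-1)/2}\big).\qquad\square$$

**Remark 4.3.** The assumption $n\ge3$ cannot be dropped in Theorem 3.2. In the plane, take an equilateral triangle $A$ and a regular polygon $M$ whose number of sides is divisible by $3$. The convex set $C_M(UA)$ is invariant under the rotation by $2\pi/3$. Therefore $e_-=0$ for every $U$.

**Example 4.4.** Consider four sets in $\mathbb R^3$. Lower bounds are again understood with probability bounded away from zero.

- An obtuse triangle has type $2$. On every sufficiently fine symmetric grid, the centroid of the solution set is the exact center.
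- An acute triangle has type $3$. For every polytope $M$ close to the ball, all solutions of (1) are at distance at least $cN^{-1/2}$ from the center.
- A tetrahedron with its circumcenter in its interior has type $4$. The best order is $N^{-1}$.
- For a rectangle, $e_+$ has order $N^{-1/2}$ on quasi-uniform grids. On the grid formed by about $N^{1/3}$ parallels and $N^{2/3}$ meridians, it is $O(N^{-2/3})$ for almost every rotation. No symmetric grid gives a better order.

We conclude with the size of the program. For accuracy $\varepsilon$ with probability close to one and $M$ close to the ball, the number of constraints in (1) that is necessary and sufficient has order
$$N\asymp\varepsilon^{-(n-1)}\quad\text{for the types }3\le k\le n,\qquad N\asymp\varepsilon^{-(n-1)/2}\quad\text{for the type }n+1,$$
whichever solution is chosen. For a symmetric contact set of dimension $d$ and a symmetric grid, making all solutions accurate takes
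$$N\asymp\varepsilon^{-(2n-d-1)/2}.$$

## References

[1] M. V. Balashov: *Approximate calculation of the Chebyshev center for a convex compact set in $\mathbb R^n$*, J. Convex Analysis 29/1 (2022) 157–164.

[2] M. V. Balashov: *Covering a set by a convex compactum: error estimates and computation*, Mat. Zametki 112/3 (2022) 337–349.

[3] M. V. Balashov: *On polyhedral approximations in an $n$-dimensional space*, Comput. Math. Math. Phys. 56/10 (2016) 1679–1685.

[4] M. Blum, M. Luby, R. Rubinfeld: *Self-testing/correcting with applications to numerical problems*, J. Comput. System Sci. 47/3 (1993) 549–595.

[5] E. M. Bronshtein, L. D. Ivanov: *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975) 852–853.

[6] A. L. Garkavi: *On the Chebyshev center and convex hull of a set*, Uspekhi Mat. Nauk 19/6 (1964) 139–145.

[7] D. H. Hyers: *On the stability of the linear functional equation*, Proc. Nat. Acad. Sci. USA 27 (1941) 222–224.

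[8] V. Klee: *Circumspheres and inner products*, Math. Scand. 8 (1960) 363–370.

[9] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge (2014).

[10] G. Still: *Discretization in semi-infinite programming: the rate of convergence*, Math. Program. 91 (2001) 53–69.
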